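# Every Nonpolynomial Lipschitz Activation Function Attains the Minimax Rate in Hierarchical Interaction Models

Claude

*Autonomous unpublished manuscript*

***Abstract*— Kohler and Krzyżak showed that least squares neural network estimates converge with rate $\log^3(n)\,n^{-2p/(2p+d^*)}$ in generalized hierarchical interaction models of order $d^*$ and smoothness $p\le1$. Later extensions to $p>1$ need special activation functions and still lose a logarithmic factor. We show that neither restriction is necessary. Let the activation function be locally Lipschitz continuous, with a Lipschitz constant of at most polynomial growth. Then least squares over fully connected networks of fixed depth attains the rate $n^{-2p/(2p+d^*)}$, for any $p>0$, if and only if the activation function is not a polynomial. No logarithmic factor appears when the errors are conditionally sub-Gaussian. The components of the model may differ in order and smoothness, and one data-driven estimate attains the rates of all these models simultaneously.**

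***Index Terms*— Activation function, curse of dimensionality, hierarchical interaction models, $L_2$ error, neural networks, nonparametric regression, rate of convergence.**

## I. Introduction

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed in $\mathbb R^d\times\mathbb R$. We wish to recover the regression function $m(x)=\mathbf E\{Y|X=x\}$ from the $n$ observed pairs, and we judge an estimate $m_n$ by its $L_2$ error
$$\int|m_n(x)-m(x)|^2\,\mathbf P_X(dx)$$
(see Györfi *et al.* [7]). If $m$ is only known to have smoothness $p$, the minimax rate of convergence is $n^{-2p/(2p+d)}$ (Stone [22]). This is slow unless $d$ is small, and faster rates require structure.

Kohler and Krzyżak [8] introduced generalized hierarchical interaction models, in which $m$ is assembled from linear forms, sums and smooth functions of $d^*$ variables. Additive models and projection pursuit are special cases. Their main result [8, Th. 2] bounds the expected $L_2$ error of a least squares neural network estimate by
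$$c\cdot\log^3(n)\cdot n^{-2p/(2p+d^*)}.\tag{1}$$
The networks have fixed depth and polynomially bounded weights. The activation function $\sigma$ may be any Lipschitz continuous squashing function that obeys a tail condition, but the smoothness is limited to $p\le1$.

Subsequent work reached $p>1$ by assuming more about $\sigma$. Bauer and Kohler [5] proved (1) for squashing functions with sufficiently many derivatives, none of which vanishes at a certain point. Langer [12] studied fully connected networks with the logistic function. For the ReLU function $\max\{u,0\}$, Schmidt-Hieber [19] and Kohler and Langer [9] treated components of different order and smoothness, with factors $\log^3n$ and $\log^6n$. Ohn and Kim [17] obtained Stone's rate up to logarithms for activation functions that are piecewise linear, or smooth with nonzero curvature on an interval. The approximation results in [24] and [25] cover further families, described by a kink, higher-order smoothness at a point, or ReLU-like asymptotics.

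The logarithmic factor has also been reduced. For compositional models, the best bound for least squares networks known to us is that of Nagler and Langer [16, Sec. 5]. It has order $(\log n/n)^{2p/(2p+d^*)}$ and holds for ReLU networks and normal errors. Ou and Bölcskei [18] removed the logarithm for very deep ReLU networks and Lipschitz functions on $[0,1]$. Rates without logarithms are also known for networks that emulate a fixed spline basis [14] and for abstract model selection procedures [2].

For mere density, the role of $\sigma$ is completely understood. By the theorem of Leshno *et al.* [13], networks with a continuous activation function are dense if and only if it is not a polynomial. In this paper we prove that, under a Lipschitz condition, the same criterion decides whether least squares networks of fixed depth attain the minimax rate. The result holds for all $p$ and includes every activation function allowed in [8]. Under the moment condition of [8] we obtain the rate $(\log n/n)^{2p/(2p+d^*)}$. If that condition holds conditionally on $X$, we obtain $n^{-2p/(2p+d^*)}$.

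The usual constructions do not give such a result. They pass real numbers from layer to layer, and multiply them, by magnifying $\sigma$ near a regular point. A Lipschitz function is differentiable almost everywhere, but its difference quotients may converge arbitrarily slowly. With polynomially bounded weights, magnification then need not reproduce even the identity accurately enough.

Our networks therefore compute with digits, and the main difficulty is to obtain the digits of the input. We let the network distort its input and record the digits of the distorted value. The network then calibrates itself: it sends trial values through copies of the same distorting encoder and compares the records.

Several supporting ideas are borrowed. Restoring digital signals after each operation goes back to von Neumann [23]. Storing many bits in one weight is due to Bartlett *et al.* [4], and Shen *et al.* [20] used it to gain a logarithm in ReLU approximation. Arranging a table as a square matrix and tabulating all short blocks are classical devices [15], [1]. We discretize integral representations by sampling, as in Barron [3]; see also Siegel and Xu [21] for Fourier arguments with general activation functions.

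### A. Notation

The components of $x\in\mathbb R^d$ are $x^{(1)},\dots,x^{(d)}$. Truncation at level $B$ is written $T_Bu=\max\{-B,\min\{u,B\}\}$. The letter $c$ denotes positive constants that may change from line to line.

For $p>0$ let $k=\lceil p\rceil-1$. The norm $\|g\|_{(p)}$ is the maximum of the supremum norms of all partial derivatives of $g$ of order at most $k$ and of the Hölder constants, for the exponent $p-k$, of those of order $k$.

Section II defines the models. Section III states an approximation theorem, and Section IV the results on regression. The proofs are in Section V and the Appendix.

## II. Hierarchical Interaction Models

We use the model of [8], but let order and smoothness vary between components as in [19] and [9].

*Definition 1:* **a)** A function $m:\mathbb R^d\to\mathbb R$ follows a **generalized hierarchical interaction model of level** $0$ if
$$m(x)=g(a_1^Tx,\dots,a_t^Tx)$$
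for some $g:\mathbb R^t\to\mathbb R$ and $a_1,\dots,a_t\in\mathbb R^d$.

**b)** It follows such a model of **level** $l+1$ if
$$m(x)=\sum_{k=1}^Kg_k\big(f_{1,k}(x),\dots,f_{t_k,k}(x)\big),$$
where $g_k:\mathbb R^{t_k}\to\mathbb R$ and all $f_{j,k}$ follow models of level at most $l$.

We call the functions $g$ and $g_k$ in this recursion the components and list them as $g_v:\mathbb R^{t_v}\to\mathbb R$ $(v\in V)$. Component $w$ lies *above* $v$ if the value of $g_v$ enters an argument of $g_w$, directly or through other components.

*Definition 2:* Fix $d$, the pattern of the recursion (including the $t_v$), numbers $p_v>0$ and $C\in\mathbb N$. The **model class** $\mathcal M$ consists of all functions with this pattern for which $\|g_v\|_{(p_v)}\le C$ for all $v$ and all vectors $a_j$ lie in $[-C,C]^d$. Its **index** is
$$\rho=\min_{v\in V}\frac{\gamma_v\,p_v}{t_v},\qquad\text{where}\quad\gamma_v=\prod_{w\text{ above }v}\min\{p_w,1\}.$$

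The product $\gamma_vp_v$ is the effective smoothness of [19].

*Remark 1:* In [8, Th. 2] and in [5], all components have $d^*$ arguments and smoothness $p$, and those in part b) are Lipschitz continuous. We may then take $p_v=p$ at level $0$ and $p_v=\max\{p,1\}$ elsewhere. This gives $\rho=p/d^*$ and
$$\frac{2\rho}{2\rho+1}=\frac{2p}{2p+d^*}.$$
The global bounds in Definition 2 are no restriction for bounded $X$, since each component can be multiplied by a smooth cutoff function.

## III. Approximation by Neural Networks

Throughout, the activation function $\sigma:\mathbb R\to\mathbb R$ satisfies
$$|\sigma(u)-\sigma(v)|\le C_\sigma(1+|u|+|v|)^\kappa\,|u-v|\qquad(u,v\in\mathbb R)\tag{2}$$
for some $C_\sigma,\kappa\ge0$. Every Lipschitz continuous function qualifies, and so do the integer powers of the ReLU function.

Let $\mathcal F(L,r,\alpha)$ be the set of fully connected feedforward networks
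$$f=W_{L+1}\circ\sigma\circ W_L\circ\cdots\circ\sigma\circ W_1$$
with $L$ hidden layers of $r$ neurons each and one real output. Here $\sigma$ acts coordinatewise, and the $W_j$ are affine maps whose coefficients, including the constant terms, are at most $\alpha$ in absolute value. There are no skip connections and no sparsity constraints.

*Theorem 1:* Assume that $\sigma$ satisfies (2) and is not a polynomial. Let $\mathcal M$ be a model class of index $\rho$, and let $q>0$. There are constants $L_0,r_0,c$, depending only on $\sigma$, $\mathcal M$ and $q$, with the following property.

For all integers $L\ge L_0$ and $r\ge r_0$, every $m\in\mathcal M$ and every probability measure $\nu$ on $[-C,C]^d$, there are $f\in\mathcal F(L,r,r)$ and a Borel set $\Omega$ with $\nu(\Omega)\ge1-r^{-q}$ such that
$$|f(x)-m(x)|\le c\,(r^2\log r)^{-\rho}\qquad(x\in\Omega).$$

These networks have of order $r^2$ weights. The additional factor $\log r$ will cancel the logarithm in their metric entropy.

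## IV. Estimates Based on Neural Networks

We assume $X\in[-C,C]^d$ almost surely and, for some $c_1,c_2>0$, one of the conditions
$$\mathbf E\{\exp(c_1Y^2)\,|\,X\}\le c_2\quad\text{a.s.},\tag{3}$$
$$\mathbf E\exp(c_1Y^2)\le c_2.\tag{4}$$
Condition (3) covers bounded responses and normal errors with bounded conditional variance. Condition (4) is the one used in [8]. Put $\lambda_n=1$ if (3) is assumed and $\lambda_n=\log n$ if only (4) is assumed.

The least squares estimate is
$$\tilde m_{n,L,r}=\arg\min_{f\in\mathcal F(L,r,n)}\frac1n\sum_{i=1}^n|Y_i-f(X_i)|^2.\tag{5}$$
The weights range over a compact set, so a measurable minimizer exists. Any such minimizer may be used. Our main result is the following.

*Theorem 2:* Let $\sigma$ satisfy (2), let $\mathcal M$ be a model class of index $\rho$, and let $B\ge1$ bound the supremum norms of its members.

**a)** If $\sigma$ is not a polynomial, there is $L_0=L_0(\sigma,\mathcal M)$ such that the following holds for every fixed $L\ge L_0$. With
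$$r_n=\left\lceil\left(\frac{(n/\lambda_n)^{1/(2\rho+1)}}{\log n}\right)^{1/2}\right\rceil,\qquad m_n=T_B\tilde m_{n,L,r_n},$$
we have, for all $n\ge3$ and all distributions as above with $m\in\mathcal M$,
$$\mathbf E\int|m_n(x)-m(x)|^2\,\mathbf P_X(dx)\le c\left(\frac{\lambda_n}{n}\right)^{2\rho/(2\rho+1)}.\tag{6}$$
The constant $c$ depends only on $\sigma,\mathcal M,L,B,c_1,c_2$.

**b)** If $\sigma$ is a polynomial, then for every $L$ there is $m\in\mathcal M$ with
$$\inf_{r,\alpha}\ \inf_{f\in\mathcal F(L,r,\alpha)}\int_{[0,1]^d}|T_Bf(x)-m(x)|^2\,dx>0.$$

*Remark 2:* In the setting of Remark 1 and under (3), the bound (6) equals $c\,n^{-2p/(2p+d^*)}$. For $d^*\le d$ the class contains a ball of functions of $d^*$ coordinates with smoothness $p$. By [22], no estimate can improve this bound by more than a constant factor. For outer components that are not Lipschitz continuous, [19, Th. 3] gives the matching lower bound for the classes considered there.

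*Remark 3:* Some regularity of $\sigma$ is necessary in Theorem 1. For the Heaviside function and $d=1$, a network of width $r$ is a step function with at most $r$ jumps, whatever its depth (cf. Kong *et al.* [11]). It cannot approximate a nonconstant linear function to an order better than $1/r$.

The parameters can be chosen from the data without changing the rate. Compute (5) from the first $n_1=\lceil n/2\rceil$ observations. Among the functions
$$T_L\tilde m_{n_1,L,r}\qquad(1\le L\le\lceil\log n\rceil,\ 1\le r\le n),$$
let $m_n^*$ be one with the smallest sum of squared residuals on the other observations. This estimate depends only on $\sigma$ and the data.

*Theorem 3:* If $\sigma$ satisfies (2) and is not a polynomial, then for every model class $\mathcal M$ the estimate $m_n^*$ satisfies (6) for all $n\ge n_0$. Here $c$ and $n_0$ depend only on $\sigma,\mathcal M,c_1,c_2$.

## V. Proofs

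### A. A General Result on Least Squares Estimates

The following bound is of a standard type. We prove it because we cannot afford to lose a logarithm.

*Lemma 1:* Let $n\ge2$ and $B\ge\max\{1,\|m\|_\infty\}$, and assume (3) or (4). Let $\tilde m$ be a least squares estimate over a class $\mathcal F$. Suppose that every member of $\mathcal F$ is within $1/n$, uniformly on $[-C,C]^d$, of one of the functions $h_1,\dots,h_N$. Then for all $f\in\mathcal F$ and all Borel sets $\Omega$,
$$\mathbf E\int|T_B\tilde m-m|^2d\mathbf P_X\le c\left(\frac{(B^2+\lambda_n)(1+\log N)}n+\int_\Omega|f-m|^2d\mathbf P_X+nB^2\,\mathbf P\{X\notin\Omega\}\right),$$
where $c$ depends only on $c_1$ and $c_2$.

*Proof:* Identify functions with their vectors of values at $X_1,\dots,X_n$, and let $\|\cdot\|$ be the Euclidean norm. Put $\xi_i=Y_i-m(X_i)$ and, with $0/0=0$,
$$Z=\max_{h\in\{f,h_1,\dots,h_N\}}\frac{|\langle\xi,h-m\rangle|}{\|h-m\|}.$$

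We have $\mathbf EZ^2\le c\lambda_n(1+\log N)$. Under (3), this is the maximal inequality for sub-Gaussian variables, applied conditionally on the $X_i$. Under (4), symmetrize conditionally on the $X_i$ and apply the same inequality to the random signs. This gives the bound $c(1+\log N)\,\mathbf E\max_i\xi_i^2$, and $\mathbf E\max_i\xi_i^2\le c\log n$.

By the definition of $\tilde m$,
$$\begin{aligned}\|\tilde m-m\|^2&\le\|f-m\|^2+2\langle\xi,\tilde m-m\rangle-2\langle\xi,f-m\rangle\\&\le\|f-m\|^2+2Z\big(\|\tilde m-m\|+1+\|f-m\|\big)+\frac2n\sum_i|\xi_i|.\end{aligned}$$
Hence
$$\|T_B\tilde m-m\|^2\le\|\tilde m-m\|^2\le4\|f-m\|^2+8Z^2+2+\frac4n\sum_i|\xi_i|.$$
We use this when all $X_i$ lie in $\Omega$, and the bound $4B^2n$ otherwise. It follows that $n^{-1}\mathbf E\|T_B\tilde m-m\|^2$ satisfies the asserted inequality.

To pass to $\mathbf P_X$, let $U_j=(T_Bh_j-m)^2/(4B^2)$. Since $0\le U_j\le1$, we have $\mathbf Ee^{-U_j(X)}\le e^{-\mathbf EU_j(X)/2}$. Jensen's inequality therefore yields
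$$\mathbf E\max_{j\le N}\sum_{i=1}^n\Big(\tfrac12\mathbf EU_j(X)-U_j(X_i)\Big)\le\log N.$$
Applying this to the index $j$ for which $h_j$ approximates $\tilde m$ completes the proof. □

### B. Proof of Theorem 1

The first lemma approximates smooth functions with an error that vanishes at the integers and has a small Lipschitz constant, apart from an exponentially small remainder. It is proved in the Appendix.

*Lemma 2:* Let $\sigma$ satisfy (2) and not be a polynomial. There are $A_0,c_0\ge1$, depending only on $\sigma$, with the following property. Let $A\ge A_0$ be an integer. Let $F\in C^3(\mathbb R)$ vanish outside $[-A,A]$ and satisfy $\|F^{(j)}\|_\infty\le A$ for $0\le j\le3$. Then there are a network
$$\Phi(u)=\sum_{i=1}^Sz_i\,\sigma(w_iu+y_i),\qquad S,|z_i|,|w_i|,|y_i|\le A^{c_0},$$
and a function $E$ on $[-A,A]$ that has Lipschitz constant at most $1/A$ and vanishes at the integers, such that
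$$|\Phi(u)-F(u)-E(u)|\le e^{-A}\qquad(|u|\le A).$$

In particular,
$$|\Phi(u)-F(u)|\le\frac{\operatorname{dist}(u,\mathbb Z)}A+e^{-A}\qquad(|u|\le A).\tag{7}$$

We need one more small network. As $\sigma$ is continuous and not affine, there are $y,w$ with $\Delta=\sigma(y+2w)-2\sigma(y+w)+\sigma(y)\ne0$. The network with four neurons
$$\Pi(u,v)=\frac{\sigma(y+wu+wv)-\sigma(y+wu)-\sigma(y+wv)+\sigma(y)}\Delta$$
satisfies
$$\Pi(0,v)=\Pi(u,0)=0\quad\text{for all }u,v,\qquad\Pi(1,1)=1.\tag{8}$$

We now fix the parameters. Let $\delta=1/(16c_0+8)$ and $\gamma=\prod_{v\in V}\min\{p_v,1\}$. Choose integers $D$ and $s$ with
$$\delta D>q+3\rho/\gamma,\qquad s\ge5D,\qquad\delta s>3+3\rho.\tag{9}$$
These numbers do not depend on $r$. Put
$$b=\lfloor r^\delta\rfloor,\qquad A=b^4,\qquad\zeta=b^{-s},\qquad R=\lfloor\sqrt r/4\rfloor.$$
In the rest of this subsection $r$ is sufficiently large. The required size of $r$, and all constants including those in $O(\cdot)$, depend only on $\sigma$, $\mathcal M$ and $q$.

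A *digit* is an element of $\{0,\dots,b-1\}$. A real number *represents* a digit if it differs from it by at most $\zeta$. A *module* is a network from Lemma 2 with the above $A$.

A *circuit* is an arrangement of modules and copies of $\Pi$ in layers. Their arguments, and the outputs of the circuit, are affine functions of the outputs of the preceding layer (or of the inputs), with coefficients bounded by $b$. Merging consecutive affine maps turns a circuit into a feedforward network with the same number of layers and with weights bounded by
$$b^{8c_0+2}\le r.\tag{10}$$

*Lemma 3:* Let $k=2s+1$.

**a)** (Gates.) For every digit-valued function $g$ of two digits there is a module $\Phi$ such that
$$|\Phi(u_1+bu_2)-g(j_1,j_2)|\le\eta/b$$
whenever $j_1,j_2$ are digits, $|u_1-j_1|\le\eta$, $|u_2-j_2|\le\eta$ and $\zeta\le\eta\le b^{-2}$.

**b)** (Comparators.) There is a chain of $k$ modules that maps every $u$ with $\zeta\le|u|\le2$ to a representation of $\mathbf 1_{\{u>0\}}$.

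**c)** (Wires.) There are a chain $W$ of $k$ modules and an increasing bijection $H$ of $[0,1]$, with all difference quotients in $[1/2,2]$, such that
$$|W(u)-H(z)|\le2|u-z|+\zeta\qquad(z\in[0,1],\ |u-z|\le1/4).$$

*Proof:* a) Fix a smooth $\theta$ that equals one on $[-1/4,1/4]$ and has support in $(-1/2,1/2)$. Apply Lemma 2 to
$$F(u)=\sum_{j_1,j_2}g(j_1,j_2)\,\theta(u-j_1-bj_2).$$
The argument $u_1+bu_2$ is within $2b\eta\le1/4$ of $j_1+bj_2$. By (7), the error is at most $2b\eta/A+e^{-A}\le\eta/b$.

We call the gate for $g(j_1,j_2)=j_1$, used with $u_2=0$, an *identity gate*. It carries a represented digit to the next layer. A chain of $s$ identity gates reduces an error of $b^{-2}$ to at most $\zeta$.

b) Fix a smooth odd function $\psi$ with $\min\{2u,1\}\le\psi(u)\le1$ for $u\ge0$. Fix also a smooth compactly supported $\chi$ that equals one on $[-2,2]$. Apply Lemma 2 to $F(u)=\psi(bu)\chi(u)$, whose first three derivatives are $O(b^3)$. By (7),
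$$\min\{bu,1/2\}\le\Phi(u)\le2\qquad(\zeta\le u\le2).$$
After $s$ iterations the value lies in $[1/2,2]$, and after one more it is within $b^{-2}$ of $1$. In the same way, negative arguments end within $b^{-2}$ of $-1$. Now apply $v\mapsto(1+v)/2$ and $s$ identity gates.

c) Apply Lemma 2 to $F(u)=u\chi(u)$, and let $J(u)=u+E(u)$. This function fixes $0$ and $1$, and its difference quotients lie in $[1-1/A,1+1/A]$. Let $H$ and $W$ be the $k$-fold iterates of $J$ and $\Phi$. One step turns an error $\eta\le1$ into at most $(1+1/A)\eta+e^{-A}$. Since $k$ is fixed and $A$ is large, the claims follow. □

The map $H$ may differ from the identity by much more than the accuracy required in Theorem 1. The next lemma, the central step of the proof, recovers the input nevertheless.

*Lemma 4:* Let $\nu$ be a probability measure on $[0,1]^d$. There are a Borel set $\Omega\subseteq[0,1]^d$ with $\nu(\Omega)\ge1-b^{-D}$ and a circuit with $O(1)$ layers of $O(b^2)$ modules with the following property. For $x\in\Omega$, the outputs represent the base-$b$ digits of numbers $\hat x^{(1)},\dots,\hat x^{(d)}\in b^{-D}\{0,\dots,b^D-1\}$ such that
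$$|\hat x^{(j)}-x^{(j)}|\le2(2/b)^D\qquad(j=1,\dots,d).$$

*Proof:* *Step 1: A monotone code.* For $z\in[0,1)$ define $z_0=z$ and
$$j_i=\lfloor bH(z_{i-1})\rfloor,\qquad z_i=bH(z_{i-1})-j_i\qquad(i=1,\dots,D).$$
Let $\operatorname{code}(z)=\sum_ij_ib^{D-i}$. By induction, each set on which $j_1,\dots,j_i$ are constant is an interval. On it, $z\mapsto z_i\in[0,1)$ is continuous and increasing, with difference quotients at least $(b/2)^i$. Hence the code is nondecreasing, and its level sets are at most $b^D$ intervals of length at most $(2/b)^D$.

Let $\mu=b^{-3D}$. Call $z$ *good* if its distance from all endpoints of these intervals is at least $\mu$. The other points of $[0,1]$ form a set of Lebesgue measure at most $2\mu(b^D+1)$. If $z$ is good, the expansion property shows that each of $z_0,\dots,z_{D-1}$ has distance at least $\mu$ from all thresholds $H^{-1}(j/b)$, $1\le j<b$.

*Step 2: An encoder.* Let $z$ be good and $|\tilde z_0-z|\le\zeta$. In round $i$, feed the numbers $\tilde z_{i-1}-H^{-1}(j/b)$, $1\le j<b$, to comparators, and let $\tilde j_i$ be the sum of their outputs. In the same $k$ layers send $\tilde z_{i-1}$ through a wire, and put $\tilde z_i=bW(\tilde z_{i-1})-\tilde j_i$.

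We claim that $|\tilde z_i-z_i|\le(4b)^i\zeta$. Assume this for $i-1$. Since $s\ge5D$, we have $(4b)^D\zeta\le\mu/2$. Every comparator therefore receives an argument of the correct sign and of modulus in $[\zeta,2]$. Thus $|\tilde j_i-j_i|\le b\zeta$, and
$$|\tilde z_i-z_i|\le b\big(2(4b)^{i-1}\zeta+\zeta\big)+b\zeta\le(4b)^i\zeta.$$
An identity gate turns $\tilde j_i$ into a representation of $j_i$, and further identity gates carry it along. So $O(1)$ layers of $O(b)$ modules produce the digits of $\operatorname{code}(z)$.

*Step 3: A shift.* Let $\vartheta$ be uniform on $[0,1/2]$. For each $u\in[0,1]$, the point $\vartheta+u/2$ fails to be good with probability at most $4\mu(b^D+1)$.

Let $M_\vartheta$ be the number of $N\in\{0,\dots,b^D-1\}$ for which $\vartheta+Nb^{-D}/2$ is not good. Let $\Omega_\vartheta$ be the set of $x\in[0,1]^d$ for which all $\vartheta+x^{(j)}/2$ are good. Then
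$$\mathbf E\big\{M_\vartheta+b^D(1-\nu(\Omega_\vartheta))\big\}\le4(d+1)\,b^D\mu\,(b^D+1)<1.$$
We can thus fix $\vartheta$ with $M_\vartheta=0$ and $\nu(\Omega_\vartheta)\ge1-b^{-D}$. Put $\Omega=\Omega_\vartheta$.

*Step 4: Calibration.* Let $u$ be a coordinate of $x\in\Omega$. The circuit first computes $\operatorname{code}(\vartheta+u/2)$ and keeps its digits by identity gates. It then finds the largest $N\in\{0,\dots,b^D-1\}$ with
$$\operatorname{code}(\vartheta+Nb^{-D}/2)\le\operatorname{code}(\vartheta+u/2).\tag{11}$$
By monotonicity, the integers satisfying (11) form an initial segment that contains $0$.

Suppose that the leading $i-1$ digits of the largest one are represented. For each $j=1,\dots,b-1$, let $N_j$ consist of these digits, followed by $j$ and then by zeros. An affine function of the represented digits gives $\vartheta+N_jb^{-D}/2$ up to an error $\zeta$. This point is good, so a copy of the encoder computes its code, and $O(1)$ gates decide whether $N_j$ satisfies (11).

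The $i$th digit is the number of $j$ for which it does. It is obtained by adding the $b-1$ answers and applying an identity gate. After $D$ such rounds, each with $O(1)$ layers of $O(b^2)$ modules, all digits of $N$ are represented.

Put $\hat u=Nb^{-D}$. Maximality of $N$ gives $u\le\hat u+b^{-D}$. If $\hat u>u$, the two codes in (11) are equal, and so $(\hat u-u)/2\le(2/b)^D$. We treat the $d$ coordinates in parallel. □

The next lemma stores $R^4$ digits using $O(R^2)$ neurons.

*Lemma 5:* Let $\tau$ be a digit-valued function on $\{0,\dots,R-1\}^4$. There is a circuit with $O(1)$ layers that maps representations of the base-$b$ digits of $i_1,\dots,i_4$ to a representation of $\tau(i_1,\dots,i_4)$. Each layer has $O(R)$ modules and at most $2R^2$ copies of $\Pi$.

*Proof:* Each $i_h$ has $O(1)$ digits. Hence each of the $4R$ indicators $I_{h,j}=\mathbf 1_{\{i_h=j\}}$ is computed by $O(1)$ gates. By (8) and the intermediate value theorem, there are $z_{j_1j_2j_3j_4}\in[0,1]$ with
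$$\Pi(1,z_{j_1j_2j_3j_4})=\tau(j_1,j_2,j_3,j_4)/b.$$
Two layers compute
$$b\sum_{j_3,j_4}\Pi\Big(\Pi(I_{3,j_3},I_{4,j_4}),\ \sum_{j_1,j_2}z_{j_1j_2j_3j_4}\,\Pi(I_{1,j_1},I_{2,j_2})\Big).$$
For exact indicators this equals $\tau(i_1,\dots,i_4)$, by (8).

The function $\Pi$ is Lipschitz continuous on $[-1,2]^2$, and $\zeta\le r^{-3}$ by (9). Errors of size $\zeta$ in the indicators therefore change the value by at most $cbR^4\zeta\le b^{-2}$. We finish with $s$ identity gates. □

A *program* is a list of $O(1)$ instructions. Each produces a new digit from earlier ones, either by an arbitrary function of two digits or by a table look-up as in Lemma 5. We execute the instructions one after another and carry earlier digits by identity gates. This turns a program into a circuit with $O(1)$ layers, each with $O(R)$ modules and at most $2R^2$ copies of $\Pi$.

A *short number* is a signed number with $O(1)$ base-$b$ digits before and after the point. Programs can add, subtract, multiply and compare short numbers by the school methods, and they can take integer parts. They can also divide with remainder by a prescribed positive integer $M\le b^{O(1)}$, because
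$$\lfloor N/M\rfloor=\big\lfloor N\lceil b^j/M\rceil b^{-j}\big\rfloor\qquad\text{for integers }N\ge0\text{ with }NM<b^j.$$
Finally, a bounded real constant can be rounded to a short number with an error below any fixed power of $1/r$.

*Lemma 6:* Fix $p>0$ and $t,\beta\in\mathbb N$, and let $g:\mathbb R^t\to\mathbb R$ satisfy $\|g\|_{(p)}\le C$. There is a program that maps each vector $u\in[-\beta,\beta)^t$ of short numbers of a given length to a short number within $c(r^2\log r)^{-p/t}$ of $g(u)$. The constants may also depend on $p,t,\beta$ and this length.

*Proof:* Let $K=\lfloor R^{4/t}/(2\beta)\rfloor$. The program computes $i=\lfloor Ku\rfloor$ coordinatewise and $y=Ku-i\in[0,1)^t$. There are $(2\beta K)^t\le R^4$ possible values of $i$. By numbering them lexicographically and dividing repeatedly by $R$, the program converts $i$ into an address in $\{0,\dots,R-1\}^4$.

Taylor expansion at $i/K$ gives
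$$g\big((i+y)/K\big)=P_i(y)+K^{-p}h_i(y).$$
Here $P_i$ is a polynomial of degree less than $p$ with bounded coefficients, and $\|h_i\|_{(p)}\le c$ on $[0,1]^t$.

By Kolmogorov and Tikhomirov [10], the logarithm of the supremum norm $\eta$-covering number of this ball is at most $c\eta^{-t/p}$. So the ball contains functions $h^{[0]},\dots,h^{[b-1]}$ such that each $h_i$ is within $c(\log b)^{-p/t}$ of some $h^{[j(i)]}$. The digit $j(i)$ and the rounded coefficients of $P_i$ are obtained by $O(1)$ look-ups. The program then evaluates the rounded polynomial at $y$.

Let $Q=\lfloor b^{1/t}\rfloor$ and $y'=\lfloor Qy\rfloor/Q$. The vector $\lfloor Qy\rfloor$ takes at most $b$ values and can be encoded as one digit. The sign and each digit of the rounded value of $K^{-p}h^{[j(i)]}(y')$ are then functions of two digits. The program adds this value to that of the polynomial.

If all roundings have accuracy $r^{-3p/t}$, the total error is at most
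$$cK^{-p}\big((\log b)^{-p/t}+Q^{-\min\{p,1\}}\big)+cr^{-3p/t}\le c(r^2\log r)^{-p/t}.\qquad\square$$

*Proof of Theorem 1:* Put $\epsilon=(r^2\log r)^{-\rho}$, so that $\epsilon\ge r^{-3\rho}$. Map $[-C,C]^d$ affinely onto $[0,1]^d$ and apply Lemma 4. By (9), outside a set of measure at most $r^{-q}$ we obtain short numbers within $\epsilon^{1/\gamma}$ of the coordinates of $x$. A program computes from them all linear forms of the model up to $c\epsilon^{1/\gamma}$. It then evaluates the components from the bottom up, by Lemma 6 with $\beta=dC^2+|V|C+1$, and forms the sums exactly.

We show by induction that the computed value of component $v$ has error at most $c\epsilon^{1/\gamma_v}$. Write $\bar p_v=\min\{p_v,1\}$. The arguments of $g_v$ have error at most $c\epsilon^{1/(\gamma_v\bar p_v)}$. For linear forms this holds because $\gamma\le\gamma_v\bar p_v$, and otherwise it is the induction hypothesis. In particular, the computed arguments lie in $[-\beta,\beta)$.

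Since $g_v$ is Hölder continuous with exponent $\bar p_v$, these errors change its value by at most $c\epsilon^{1/\gamma_v}$. Lemma 6 adds at most
$$c(r^2\log r)^{-p_v/t_v}\le c\epsilon^{1/\gamma_v},$$
by the definition of $\rho$. This completes the induction. The top components have $\gamma_v=1$, so the program returns a number $\hat m$ with $|\hat m-m(x)|\le c\epsilon$.

Let the program end with the digits of $\hat m+\beta\in[0,b)$. Identity gates extend the circuit to any prescribed depth $L\ge L_0$, where $L_0=O(1)$. An affine output map then returns $\hat m$ up to $2\zeta\le2\epsilon$.

Each layer has at most
$$O(b^2+R)\,b^{4c_0}+8R^2\le O(r^{3/4})+r/2\le r$$
neurons, and the weights obey (10). After adding neurons with zero weights, the network belongs to $\mathcal F(L,r,r)$. □

### C. Proofs of Theorems 2 and 3

*Lemma 7:* For fixed $L$, $n\ge2$ and $r\le n$, the class $\mathcal F(L,r,n)$ satisfies the covering assumption of Lemma 1 with $\log N\le c\,r^2\log n$.

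*Proof:* By (2) and induction over the layers, the arguments and values of all neurons are bounded by $n^c$ for $x\in[-C,C]^d$. On this range $\sigma$ has a Lipschitz constant that is polynomial in $n$. A second induction shows that changing every weight by at most $\eta$ changes the output by at most $n^{c'}\eta$, for a constant $c'$. It remains to round the at most $cr^2$ weights to a grid of mesh $n^{-c'-1}$ in $[-n,n]$. □

*Proof of Theorem 2:* a) The error never exceeds $4B^2$, so we may assume that $n$ is large. Then $n^{1/(4\rho+3)}\le r_n\le n$. Apply Theorem 1 with $\nu=\mathbf P_X$ and $q=8\rho+6$, so that $\mathbf P\{X\notin\Omega\}\le n^{-2}$. By Lemmas 1 and 7, the expected $L_2$ error is at most
$$c\left(\frac{\lambda_n\,r_n^2\log n}n+(r_n^2\log r_n)^{-2\rho}+\frac1n\right).$$
Both $r_n^2\log n$ and $r_n^2\log r_n$ are of order $(n/\lambda_n)^{1/(2\rho+1)}$. This gives (6).

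b) All networks with $L$ hidden layers are polynomials of degree at most some $k=k(\sigma,L)$. For small $a>0$, the class $\mathcal M$ contains a function equal to $a\sin(2\pi(k+1)x^{(1)})$ on $[0,1]^d$. To see this, place a small multiple of the sine in one component of level $0$. Let the components above it be small multiples of the relevant coordinate near the origin, and let all others vanish.

Fix $x^{(2)},\dots,x^{(d)}$. As a function of $x^{(1)}$, a network $f$ either vanishes identically or has no zero in the interior of one of the $k+1$ periods. In both cases $m\cdot T_Bf\le0$ on some half period. The integral of $|T_Bf-m|^2$ with respect to $x^{(1)}$ is thus at least $a^2/(4k+4)$. □

*Proof of Theorem 3:* Condition on the first $n_1$ observations. Apply Lemma 1 to the remaining ones, with the finite class of candidates, $B=\lceil\log n\rceil$ and $\Omega=\mathbb R^d$. For large $n$, the expected $L_2$ error of $m_n^*$ is then at most $c\log^3(n)/n$ plus a constant times that of any fixed candidate.

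Choose a fixed integer $L\ge L_0$ that bounds the members of $\mathcal M$, and take $r=r_{n_1}$. For large $n$ this candidate is on the list, and Theorem 2 a) applies to it with $B=L$. The term $\log^3(n)/n$ is of smaller order than the right-hand side of (6). □

## VI. Conclusion

Among the activation functions satisfying (2), the condition that makes networks dense also makes least squares networks of fixed depth rate optimal in hierarchical interaction models. The choice of a nonpolynomial activation function affects only the constant and the required depth in our bounds.

The depth $L_0$ produced by the proof is much larger than the two hidden layers per level used in [8], and we have not tried to minimize it. As in [8], the computation of the least squares estimate is not addressed. We do not know whether the remaining logarithm under (4) is necessary for this estimate, or whether (2) can be relaxed to Hölder continuity.

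## Appendix

To prove Lemma 2, we first show that averages of translates of $\sigma$ reproduce a pure oscillation on a long interval. In this appendix $\mathrm i$ is the imaginary unit, and constants depend only on $\sigma$.

*Lemma 8:* Let $\sigma$ satisfy (2) and not be a polynomial. For all sufficiently large $T$ there are $\omega\in\mathbb R$ with $1/c\le|\omega|\le c$ and a continuous $h:[-T,T]\to\mathbb C$ with $|h|\le c$ such that
$$\Psi(v)=\int_{-T}^T\sigma(v+y)h(y)\,dy$$
is smooth and satisfies
$$|\Psi(v)-e^{\mathrm i\omega v}|+|\Psi'(v)-\mathrm i\omega e^{\mathrm i\omega v}|\le cT^{-1/4}\qquad(|v|\le T^{1/4}).$$

*Proof:* By (2), $|\sigma(y)|\le c(1+|y|)^{\kappa+1}$, so $\sigma$ is a tempered distribution. A tempered distribution whose Fourier transform is supported in $\{0\}$ is a polynomial. Hence there is a smooth $\varphi$ with compact support in $\mathbb R\setminus\{0\}$ such that $\int\sigma\hat\varphi\ne0$, where $\hat\varphi(y)=\int\varphi(\omega)e^{-\mathrm i\omega y}d\omega$.

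Fix a smooth $\theta$ with support in $(-1,1)$ and $\theta(0)=1$, and put
$$G_\omega(v)=\int\sigma(y)\,e^{-\mathrm i\omega y}\,\theta\Big(\frac{y-v}T\Big)dy.$$
By Fubini's theorem and dominated convergence, $\int\varphi(\omega)G_\omega(0)\,d\omega\to\int\sigma\hat\varphi$ as $T\to\infty$. For large $T$ we can therefore choose $\omega$ in the support of $\varphi$ such that $G=G_\omega$ satisfies $|G(0)|\ge1/c$.

Fix an integer $J\ge2\kappa+4$. Differentiation under the integral gives
$$|G^{(J)}(v)|\le cT^{\kappa+2-J}\le cT^{-J/2}\qquad(|v|\le T).$$
Let $k\in\{0,\dots,J-1\}$ maximize $T^{k/2}|G^{(k)}(0)|$. The maximum is at least $1/c$. Thus $U=G^{(k)}/G^{(k)}(0)$ satisfies $U(0)=1$ and
$$|U^{(j)}(0)|\le T^{-j/2}\quad(j<J-k),\qquad|U^{(J-k)}(v)|\le cT^{-(J-k)/2}\quad(|v|\le T).$$
By Taylor's formula, $|U'(v)|\le cT^{-1/2}$ and $|U(v)-1|\le cT^{-1/4}$ for $|v|\le T^{1/4}$.

The function $\Psi(v)=e^{\mathrm i\omega v}U(v)$ therefore obeys the asserted bounds. It has the asserted form with
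$$h(y)=\frac{(-T)^{-k}\,e^{-\mathrm i\omega y}\,\theta^{(k)}(y/T)}{G^{(k)}(0)},$$
and $|h|\le cT^{-k/2}\le c$. □

*Proof of Lemma 2:* Let $M=\lceil e^{2A}\rceil$ and $\Gamma=M^{-1}\mathbb Z\cap[-A,A]$. For a function $g$, let $\|g\|_\Gamma$ be the largest modulus among its values on $\Gamma$ and its difference quotients between neighboring points of $\Gamma$. This is a maximum over at most $e^{3A}$ linear functionals. It is bounded by the $C^1$ norm of $g$ on $[-A,A]$.

*Step 1: An integral representation.* Expand $F$ on $[-A,A]$ as $\sum_jF_je^{\mathrm i\pi ju/A}$. Integration by parts gives $|F_j|\le A\min\{1,(A/|j|)^3\}$. Hence $\sum_j|F_j|\le cA^2$, and the terms with $|j|>A^{10}$ contribute at most $cA^{-6}$ in the $C^1$ norm.

In the other terms replace $e^{\mathrm i\pi ju/A}$ by $\Psi(\pi ju/(A\omega))$, using Lemma 8 with $T=A^{72}$. The arguments of $\Psi$ are bounded by $cA^{10}\le T^{1/4}$. The resulting $C^1$ error is at most $cA^2A^{10}A^{-18}=cA^{-6}$.

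Take real parts and normalize the resulting signed measure. We obtain real random variables $Z,W,Y'$, bounded by $A^c$, such that
$$\bar F(u)=\mathbf E\{Z\sigma(Wu+Y')\}$$
satisfies $\|\bar F-F\|_\Gamma\le cA^{-6}$.

*Step 2: Sampling.* By (2), every realization of $u\mapsto Z\sigma(Wu+Y')$ has supremum norm and Lipschitz constant at most $A^{c'}$ on $[-A,A]$, for some constant $c'$. Average $\lceil A^{2c'+14}\rceil$ independent copies. By Hoeffding's inequality, the average differs from $\bar F$ by more than $A^{-6}$ in $\|\cdot\|_\Gamma$ with probability at most $2e^{3A}e^{-A^2/2}<1$. So for large $A$ there is a network $\Phi_F$, of size and weights at most $A^c$, with
$$\|\Phi_F-F\|_\Gamma\le A^{-5}.$$

*Step 3: Interpolation at the integers.* Apply Steps 1 and 2 also to the functions $\theta(\cdot-j)$, for integers $|j|\le A$, with $\theta$ as in the proof of Lemma 8. For these functions use the Fourier expansion on $[-2A,2A]$, which changes only constants. We obtain networks $\Phi_j$ with $\|\Phi_j-\theta(\cdot-j)\|_\Gamma\le A^{-5}$.

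The matrix $(\Phi_j(i))_{|i|,|j|\le A}$ differs from the identity by at most $(2A+1)A^{-5}\le1/2$ in the row sum norm. Hence there are numbers $x_j$ with $|x_j|\le2A^{-5}$ such that
$$\Phi=\Phi_F+\sum_jx_j\Phi_j$$
agrees with $F$ at all integers in $[-A,A]$. Moreover, $\|\Phi-F\|_\Gamma\le cA^{-4}\le1/A$.

Let $E$ be the piecewise linear interpolant of $\Phi-F$ on $\Gamma$. It vanishes at the integers and has Lipschitz constant at most $1/A$. Since $\Phi-F$ has Lipschitz constant at most $A^c$ on $[-A,A]$, it differs from $E$ by at most $A^c/M\le e^{-A}$. □

## References

[1] V. L. Arlazarov, E. A. Dinic, M. A. Kronrod, and I. A. Faradzev, "On economical construction of the transitive closure of a directed graph," *Soviet Math. Dokl.*, vol. 11, pp. 1209–1210, 1970.

[2] Y. Baraud and L. Birgé, "Estimating composite functions by model selection," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 50, pp. 285–314, 2014.

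[3] A. R. Barron, "Universal approximation bounds for superpositions of a sigmoidal function," *IEEE Trans. Inf. Theory*, vol. 39, pp. 930–945, 1993.

[4] P. L. Bartlett, V. Maiorov, and R. Meir, "Almost linear VC-dimension bounds for piecewise polynomial networks," *Neural Comput.*, vol. 10, pp. 2159–2173, 1998.

[5] B. Bauer and M. Kohler, "On deep learning as a remedy for the curse of dimensionality in nonparametric regression," *Ann. Statist.*, vol. 47, pp. 2261–2285, 2019.

[6] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, pp. 13–30, 1963.

[7] L. Györfi, M. Kohler, A. Krzyżak, and H. Walk, *A Distribution-Free Theory of Nonparametric Regression*. New York, NY, USA: Springer, 2002.

[8] M. Kohler and A. Krzyżak, "Nonparametric regression based on hierarchical interaction models," *IEEE Trans. Inf. Theory*, vol. 63, pp. 1620–1630, 2017.

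[9] M. Kohler and S. Langer, "On the rate of convergence of fully connected deep neural network regression estimates," *Ann. Statist.*, vol. 49, pp. 2231–2249, 2021.

[10] A. N. Kolmogorov and V. M. Tikhomirov, "ε-entropy and ε-capacity of sets in functional spaces," *Amer. Math. Soc. Transl. Ser. 2*, vol. 17, pp. 277–364, 1961.

[11] I. Kong, J. Chen, S. Langer, and J. Schmidt-Hieber, "On the expressivity of deep Heaviside networks," preprint, 2025.

[12] S. Langer, "Analysis of the rate of convergence of fully connected deep neural network regression estimates with smooth activation function," *J. Multivariate Anal.*, vol. 182, 2021.

[13] M. Leshno, V. Y. Lin, A. Pinkus, and S. Schocken, "Multilayer feedforward networks with a nonpolynomial activation function can approximate any function," *Neural Netw.*, vol. 6, pp. 861–867, 1993.

[14] R. Liu, B. Boukai, and Z. Shang, "Optimal nonparametric inference via deep neural network," *J. Math. Anal. Appl.*, vol. 505, 2022.

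[15] O. B. Lupanov, "On a method of circuit synthesis," *Izv. VUZ Radiofiz.*, vol. 1, pp. 120–140, 1958.

[16] T. Nagler and S. Langer, "Optimal neural network approximation of smooth compositional functions on sets with low intrinsic dimension," arXiv:2602.03539, 2026.

[17] I. Ohn and Y. Kim, "Smooth function approximation by deep neural networks with general activation functions," *Entropy*, vol. 21, art. 627, 2019.

[18] W. Ou and H. Bölcskei, "Covering numbers for deep ReLU networks with applications to function approximation and nonparametric regression," arXiv:2410.06378, 2024.

[19] J. Schmidt-Hieber, "Nonparametric regression using deep neural networks with ReLU activation function," *Ann. Statist.*, vol. 48, pp. 1875–1897, 2020.

[20] Z. Shen, H. Yang, and S. Zhang, "Optimal approximation rate of ReLU networks in terms of width and depth," *J. Math. Pures Appl.*, vol. 157, pp. 101–135, 2022.

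[21] J. W. Siegel and J. Xu, "Approximation rates for neural networks with general activation functions," *Neural Netw.*, vol. 128, pp. 313–321, 2020.

[22] C. J. Stone, "Optimal global rates of convergence for nonparametric regression," *Ann. Statist.*, vol. 10, pp. 1040–1053, 1982.

[23] J. von Neumann, "Probabilistic logics and the synthesis of reliable organisms from unreliable components," in *Automata Studies*. Princeton, NJ, USA: Princeton Univ. Press, 1956, pp. 43–98.

[24] D. Yarotsky and A. Zhevnerchuk, "The phase diagram of approximation rates for deep neural networks," in *Adv. Neural Inf. Process. Syst.*, vol. 33, 2020.

[25] S. Zhang, J. Lu, and H. Zhao, "Deep network approximation: Beyond ReLU to diverse activation functions," *J. Mach. Learn. Res.*, vol. 25, 2024.
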